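# Causal Partial Identification under Symmetry in Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Known symmetries of a causal function can tighten bounds in *partial identification* (PI). Many physical symmetries, however, act on the hidden confounder as well as on the treatment. Individual responses are then not invariant, although their distribution is. We ask what this *symmetry in law* identifies. We answer at the population level, for compact groups of orthogonal transformations and outcomes with bounded additive confounding and unit-specific slopes of bounded variance. The sharp bounds are governed by the Wasserstein distance from the weighted treatment distribution to the invariant distributions, so asymmetry in the observed treatments limits confounding. Constraining the average effect ignores this information, and uniform data augmentation erases it. We determine the largest possible gain for every group, up to a factor $\sqrt{2\pi}$. Our main theorem concerns bounded treatments in uniformly random orientation and a rotation-invariant hypothesis class. In this setting, a group gives asymptotically the same expected bounds as the full orthogonal group, up to a vanishing increase of the confounding budget, exactly when its largest irreducible multiplicity is a vanishing fraction of the dimension. A single cyclic shift qualifies.

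## 1 Introduction

Under hidden confounding, observational data usually determine only a set of causal effects. PI describes this set, and each credible assumption can shrink it. The paper *Symmetry-Constrained Causal Partial Identification* (henceforth SCPI) and its extension by Akbar et al. (2026) add invariance of the causal function to the available assumptions. They impose it either as an explicit constraint or through *data augmentation* (DA). Both use an additive model $Y=f(X)+\xi$, in which invariance of $f$ makes the response of every unit invariant.

Now consider a stimulus applied to a tissue whose fibres have an unobserved direction. Rotating stimulus and tissue together leaves the outcome unchanged, while rotating the stimulus alone does not. If all fibre directions are equally common, the population of responses is symmetric even though its members are not. The choice of stimulus may also depend on the fibres. This raises a question that the additive model cannot express:

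*What does a symmetry identify when it moves the confounder too?*

The average effect is still invariant, so both existing tools apply. They miss a further source of information. A treatment that closely tracks a symmetrically distributed confounder must itself be nearly symmetric in distribution. Visible asymmetry in the treatments therefore limits how much selection can have occurred. For a model with random slopes, we make this precise in two steps.

1. **Sharp bounds (Section 4.1).** We characterize the identified set. It is contained in the sets given by the explicit constraint and by DA. It can be narrower by a factor $\sqrt D$, where $D$ is the largest dimension spanned by an orbit.

2. **One generic symmetry is nearly as good as all (Section 4.2).** For bounded, randomly oriented treatments in $\mathbb R^m$ and a rotation-invariant hypothesis class, we determine which groups asymptotically match the full orthogonal group $\mathrm O(m)$. They are those in which every irreducible representation occurs $o(m)$ times.

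The second result is the main one. A group generated by one matrix allows slope distributions that are far from isotropic, including ones confined to a plane. None of them helps the adversary appreciably, even when it is chosen after seeing the orientation of the data.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean norm or interval length, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $\mathrm{sd}(Z)=\|Z-\mathbb EZ\|$. The vector $\sigma$ is uniform on the unit sphere of $\mathbb R^m$. Absolute constants $c,C>0$ may change from line to line.

### 2.1 Heterogeneous responses

The treatment is $X=(A,W)\in\mathbb R^p\times\mathbb R^m$, with $\|W\|<\infty$. The outcome is integrable and follows the structural equation

$$Y=f(X)+\xi+\Xi^\top W,\qquad \mathbb E\xi=0,\quad \mathbb E\Xi=0.\tag{1}$$

The hidden intercept $\xi$ and slope $\Xi$ may both depend on $X$. The mean outcome under $\mathrm{do}(X:=x)$ is $f(x)$, whereas regression recovers $h_{\rm erm}(x)=\mathbb E[Y\mid X=x]$. The law of $(A,W)$ is otherwise arbitrary, so $W$ may be a vector of features.

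**Assumption 1** (two budgets). $\ \|\mathbb E[\xi\mid X]\|\le r\ $ and $\ \|\Xi\|\le s$.

Setting $s=0$ gives the additive model, with $r$ in the role of the ellipsoid radius in Lemma 2 of SCPI. The budget $s$ limits how much units differ. It does not limit how their slopes influence treatment choice.

### 2.2 Symmetry in law

A closed subgroup $\mathcal G\subseteq \mathrm O(m)$ acts by $g(a,w)=(a,gw)$, and $dg$ is its Haar probability measure. The hypothesis class $\mathcal H$ is a finite-dimensional space of integrable $\mathcal G$-invariant functions. It contains the constants, and none of its nonzero members vanishes $\mathbb P_X$-almost surely.

**Assumption 2** (symmetry in law). (a) $f\in\mathcal H$. (b) $g\Xi$ has the same law as $\Xi$ for every $g\in\mathcal G$.

Part (b) concerns the population before selection. It makes no claim about $\Xi$ given $X$.

### 2.3 Identified sets

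Fix $\mathbb P_{X,Y}$. We compare three sets of functions $f$ for which some model (1) reproduces the data and obeys Assumption 1.

- $\mathcal H_{\rm law+pi}(r,s)$ imposes all of Assumption 2.
- $\mathcal H_{\rm inv+pi}(r,s)$ imposes only part (a). This is the explicit constraint of SCPI with exact invariance.
- $\mathcal H_{\rm da+pi}(r,s)$ imposes neither part and uses any class containing $\mathcal H$. It is computed from $\mathbb P_{GX,Y}$, for an independent random $G\in\mathcal G$.

A *contrast* is a linear functional $\ell$ on $\mathcal H$ with $\ell(1)=0$, such as $h\mapsto h(x)-h(x')$. Its identified intervals under the first two sets are $I_{\mathcal G}(r,s)$ and $I_{\rm inv}(r,s)$.

## 3 Causal Implications of Symmetry in Law

The slopes contribute $\mathbb E\langle\Xi,\alpha(X)W\rangle$ to a weighted mean $\mathbb E[\alpha(X)Y]$. For a square-integrable random vector $Z$, we therefore define the *worst-case slope bias*

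$$\beta_{\mathcal G}(Z):=\sup\big\{\mathbb E\langle\Xi,Z\rangle:\ \Xi\text{ has a }\mathcal G\text{-invariant law},\ \mathbb E\Xi=0,\ \|\Xi\|\le1\big\}.$$

The supremum also runs over all couplings of $\Xi$ with $Z$. For a covariance matrix $\Sigma$, define the semidefinite program

$$\kappa_{\mathcal G}(\Sigma):=\max\Big\{\operatorname{tr}K:\ \begin{pmatrix}\Lambda&K\\K^\top&\Sigma\end{pmatrix}\succeq0,\ \ \operatorname{tr}\Lambda\le1,\ \ g\Lambda g^\top=\Lambda\ \ \forall g\in\mathcal G\Big\}.$$

**Lemma 1** (asymmetry limits selection). *Let $\mathcal W_2$ be the quadratic Wasserstein distance. Then*

$$\beta_{\mathcal G}(Z)^2=\mathrm{sd}(Z)^2-\inf_{\mathbb Q\ \mathcal G\text{-invariant}}\mathcal W_2^2(\mathbb P_{Z-\mathbb EZ},\mathbb Q).$$

*In particular, $\beta_{\mathcal G}(Z)=\mathrm{sd}(Z)$ iff $Z-\mathbb EZ$ has an invariant law. Also $\beta_{\mathcal G}(Z)\le\kappa_{\mathcal G}(\operatorname{Cov}Z)$, with equality for Gaussian $Z$, and $\kappa_{\mathrm O(m)}(\Sigma)=\operatorname{tr}(\Sigma^{1/2})/\sqrt m$.*

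*Proof.* Appendix A.5. □

The nearest invariant law is a Wasserstein barycenter of the transformed copies of the distribution (Kim & Pass, 2015, §5). Uniform DA replaces the same copies by their mixture, whose distance to the invariant laws is zero.

## 4 Partial Identification under Symmetry in Law

### 4.1 Sharp bounds

Call a bounded function $\alpha(X)$ *unbiased for $\ell$* if $\mathbb E[\alpha(X)h(X)]=\ell(h)$ for every $h\in\mathcal H$.

**Theorem 1** (sharp bounds). *A function $h\in\mathcal H$ belongs to $\mathcal H_{\rm law+pi}(r,s)$ iff*

$$\mathbb E[\alpha\,(Y-h(X))]\le r\,\mathrm{sd}(\alpha)+s\,\beta_{\mathcal G}(\alpha W)\quad\text{for all bounded }\alpha=\alpha(X).$$

*If this set is nonempty, then $I_{\mathcal G}(r,s)$ is a compact interval and*

$$\max I_{\mathcal G}(r,s)=\inf_{\alpha\text{ unbiased for }\ell}\Big\{\mathbb E[\alpha Y]+r\,\mathrm{sd}(\alpha)+s\,\beta_{\mathcal G}(\alpha W)\Big\}.\tag{2}$$

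*The same statements hold for $\mathcal H_{\rm inv+pi}$ and $I_{\rm inv}$, with $\mathrm{sd}(\alpha W)$ in place of $\beta_{\mathcal G}(\alpha W)$.*

*Proof.* Appendix A.1. □

Lower endpoints follow by using $-\ell$. The next two results compare the sharp set with the existing tools.

**Proposition 1** (size of the gain). *Let $D$ be the largest dimension of the linear span of a $\mathcal G$-orbit in $\mathbb R^m$. For every data law,*

$$\mathcal H_{\rm inv+pi}\big(r,s/\sqrt{2\pi D}\big)\subseteq\mathcal H_{\rm law+pi}(r,s)\subseteq\mathcal H_{\rm inv+pi}(r,s).$$

*For every $\mathcal G$, there are a data law, a class and a contrast with $|I_{\rm inv}(0,s)|=2s$ and $|I_{\mathcal G}(0,s)|\le 2s/\sqrt D$.*

**Proposition 2** (DA erases the gain). *Let a tilde mark sets computed from $\mathbb P_{GX,Y}$. For any distribution of $G$ on $\mathcal G$,*

$$\mathcal H_{\rm law+pi}\subseteq\widetilde{\mathcal H}_{\rm law+pi},\qquad \mathcal H_{\rm inv+pi}\subseteq\widetilde{\mathcal H}_{\rm inv+pi}\subseteq\mathcal H_{\rm da+pi}.$$

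*If $G$ is Haar distributed, then $\widetilde{\mathcal H}_{\rm law+pi}=\widetilde{\mathcal H}_{\rm inv+pi}$.*

*Proof.* Appendix A.3. □

DA thus remains valid, but after uniform augmentation Assumption 2(b) has no identifying power left. This is consistent with the improvements in SCPI, which are measured against a solver that uses no symmetry.

### 4.2 One generic symmetry is nearly as good as all

The strongest version of Assumption 2(b) is isotropy, $\mathcal G=\mathrm O(m)$. Usually only a few transformations are known. What they are worth depends on their position relative to the data, so we average over that position.

Decompose $\mathbb R^m$ into real irreducible representations of $\mathcal G$. Let $\mu$ be the largest number of mutually isomorphic summands, and put

$$\delta:=\frac{\mu+\log m}{m}.$$

Let $O$ be uniform on $\mathrm O(m)$, and let $I^O_{\mathcal G}(r,s)$ be the identified interval for the data $(A,OW,Y)$. All worst cases are taken separately for each realization of $O$.

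**Theorem 2** (universality). *There is an absolute constant $C$ such that the following hold for every closed $\mathcal G\subseteq\mathrm O(m)$, with $\varepsilon=C\delta^{1/9}$.*

*(i) For every square-integrable $Z$,*

$$\beta_{\mathrm O(m)}(Z)\le\beta_{\mathcal G}(OZ)\ \text{ for all }O,\qquad \mathbb E_O\,\beta_{\mathcal G}(OZ)\le\beta_{\mathrm O(m)}(Z)+\varepsilon\|Z\|.$$

*(ii) Suppose that $|W|\le1$, that the members of $\mathcal H$ are $\mathrm O(m)$-invariant, and that $I_{\mathrm O(m)}(r,s)\ne\emptyset$. Then $I_{\mathrm O(m)}(r,s)\subseteq I^O_{\mathcal G}(r,s)$ for all $O$, and*

$$\mathbb E_O\max I^O_{\mathcal G}(r,s)\le\max I_{\mathrm O(m)}(r+\varepsilon s,\,s).\tag{3}$$

*If also $I_{\mathrm O(m)}(r_0,s)\neq\emptyset$ for some $r_0<r$, then*

$$\mathbb E_O\,|I^O_{\mathcal G}(r,s)|\le\Big(1+\frac{\varepsilon s}{r-r_0}\Big)\,|I_{\mathrm O(m)}(r,s)|.$$

*(iii) If (3) holds with some $\varepsilon'\ge0$ in place of $\varepsilon$ for all data as in (ii), then $\varepsilon'\ge\sqrt{2/\pi}\,\mu/m-m^{-1/2}$.*

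*Consequently, along a sequence of groups with $m\to\infty$, the best constant in (3) tends to zero iff $\mu/m\to0$.*

*Proof.* Appendix A.2. □

For the closed group generated by one matrix, $\mu$ is the largest multiplicity of a complex eigenvalue. The cyclic shift of $m$ coordinates therefore has $\mu=1$. A cyclic group of order $N$ that permutes the coordinates freely has $\mu=m/N$. It matches isotropy whenever $N\to\infty$, however slowly.

The proof rests on the following geometric fact.

**Lemma 2** (all orbits equidistribute). *Let $\varphi:\mathbb R^m\to\mathbb R$ be a fixed 1-Lipschitz function. With probability at least $1-\delta$ over $O$,*

$$\sup_{|v|\le1}\Big|\int\varphi(Ogv)\,dg-\mathbb E\,\varphi(|v|\sigma)\Big|\le C\delta^{2/9}.$$

*Proof.* Appendix A.5. □

Each $v$ splits into two parts. One lies in a low-dimensional invariant subspace, and such vectors have a small net. The other has a well-spread orbit, which makes the group average concentrate strongly enough for a union bound over the whole ball.

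## 5 Related Work

**Symmetry in PI.** SCPI and Akbar et al. (2026), building on Akbar et al. (2025), are the closest works. The question and both baselines come from them. Their explicit constraint is sharp for invariance of the causal function, and it coincides with our set when $s=0$. Lawrence et al. (2025) show that asymmetric inputs can make DA harmful for prediction.

**Sensitivity analysis and random coefficients.** The term $r\,\mathrm{sd}(\alpha)$ in (2) is the familiar omitted-variable bound (Cinelli & Hazlett, 2020; Chernozhukov et al., 2022). Endogenous slopes are usually handled with instruments (Masten & Torgovitsky, 2013). Transport duality is an established tool in PI (Galichon & Henry, 2011), and Theorem 1 uses standard convex duality.

**Transport and asymmetry.** For a fixed law of $\Xi$, the supremum defining $\beta_{\mathcal G}$ is the maximal correlation functional (Ekeland et al., 2012). Projection onto invariant laws was studied by Kim & Pass (2015). The covariance bound in Lemma 1 follows Gelbrich (1990). For $\operatorname{tr}\Sigma=1$, the quantity $\kappa_{\mathcal G}^2$ is the real analogue of maximum symmetric fidelity (LaBorde et al., 2023).

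**Generic orientation.** Janzing & Schölkopf (2018) and Besserve et al. (2018) use random group elements to express that mechanisms are unrelated to their inputs. Here only the position of the group is random, and the confounder remains adversarial. Lemma 2 combines the net method of Milman (1971) with a splitting similar to that of Rudelson & Vershynin (2008). We know of no earlier form of Theorem 2.

## 6 Examples

In both examples $A$ is scalar, independent of $W$, and has mean zero and variance one. We take $h_{\rm erm}(x)=\tau a$, the class $\mathcal H=\{\theta_0+\theta a\}$, and the contrast $\theta$.

### 6.1 Gaussian treatments

**Proposition 3** (Gaussian bounds). *Let $W\sim\mathcal N(0,\Sigma)$ and $r^2\ge2s^2\|\Sigma\|_{\rm op}$. Then $I_{\mathcal G}(r,s)=[\tau-\rho,\tau+\rho]$, where*

$$s\,\kappa_{\mathcal G}(\Sigma)+\sqrt{r^2-2s^2\|\Sigma\|_{\rm op}}\ \le\ \rho\ \le\ s\,\kappa_{\mathcal G}(\Sigma)+r.$$

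*Proof.* Appendix A.4. □

The explicit constraint corresponds to the trivial group, for which $\kappa=\sqrt{\operatorname{tr}\Sigma}$. Isotropy multiplies this by $\sqrt{k/m}$, where $k=(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma$ is an effective rank.

### 6.2 Low-dimensional treatments and one shift

Let $A$ be a uniform sign, and let $W$ be any random unit vector in a $k$-dimensional subspace. The explicit constraint gives exactly $\tau\pm(r+s)$. The weight $\alpha=A$ proves this bound, and $\Xi=\mp sAW$ attains it. By Proposition 2, no augmentation does better.

Under isotropy, Lemma 1 bounds the half-width by $r+s\sqrt{k/m}$. Now orient the subspace at random and assume only that the slope law is invariant under the cyclic shift. By Theorem 2, the expected half-width is at most

$$r+s\Big(\sqrt{k/m}+C\big((1+\log m)/m\big)^{1/9}\Big).$$

For $k=o(m)$, the contribution of the slopes vanishes. No restriction on selection by slopes was needed.

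## 7 Limitations, Assumptions and Future Work

**Rates and orientation.** The exponent $1/9$ does not match the lower bound in Theorem 2(iii), and we have not computed $C$. For a given group and data law, (2) and $\kappa_{\mathcal G}$ are the quantities to use. Some condition on the orientation is necessary: if $(gX,Y)$ has the law of $(X,Y)$ for all $g$, Proposition 2 shows that nothing is gained.

**Joint symmetry.** One could also assume that $(\xi,g\Xi)$ has the law of $(\xi,\Xi)$. Our bounds remain valid. Given only $\mathbb P_X$ and $h_{\rm erm}$, they also remain sharp up to an arbitrarily small increase in $s$. To see this, use an independent coin to replace $(\xi,\Xi)$ by $(\mathbb E[\xi\mid X]/t,\,0)$ with probability $t$, and by $(0,\,\Xi/(1-t))$ otherwise. The new pair is jointly symmetric, has the same conditional means, and has slope norm at most $s/\sqrt{1-t}$. Under joint symmetry, the full conditional law of $Y$ may carry more information.

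**Scope.** The heterogeneous part of the response is linear in $W$, and the symmetry is exact. We do not treat estimation from finite samples.

## 8 Conclusion

When unit-specific slopes are symmetric in law, asymmetric treatments bound their own confounding. The sharp bounds use this information, whereas the explicit invariance constraint and uniform DA do not. For bounded, randomly oriented treatments in high dimension and rotation-invariant hypotheses, one transformation with distinct eigenvalues yields almost everything that isotropy would.

## References

- *Symmetry-Constrained Causal Partial Identification* (SCPI). Manuscript.
- Akbar et al. (2025). An analysis of causal effect estimation using outcome invariant data augmentation. NeurIPS.
- Akbar, Zaidi, Kilbertus, Muandet & Dai (2026). Symmetry-informed causal partial identification. arXiv:2610.09230.
- Besserve, Shajarisales, Schölkopf & Janzing (2018). Group invariance principles for causal generative models. AISTATS.
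- Chernozhukov, Cinelli, Newey, Sharma & Syrgkanis (2022). Long story short: omitted variable bias in causal machine learning. NBER working paper.
- Cinelli & Hazlett (2020). Making sense of sensitivity. *JRSS B*.
- Ekeland, Galichon & Henry (2012). Comonotonic measures of multivariate risks. *Math. Finance*.
- Galichon & Henry (2011). Set identification in models with multiple equilibria. *Rev. Econ. Stud.*
- Gelbrich (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*
- Janzing & Schölkopf (2018). Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference*.
- Kim & Pass (2015). Nonpositive curvature, the variance functional, and the Wasserstein barycenter. arXiv:1503.06460.
- LaBorde, Rethinasamy & Wilde (2023). Testing symmetry on quantum computers. *Quantum*.
- Lawrence et al. (2025). To augment or not to augment? Diagnosing distributional symmetry breaking. Preprint.
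- Masten & Torgovitsky (2013). Instrumental variables estimation of a generalized correlated random coefficients model. arXiv:1310.6643.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Milman (1971). A new proof of the theorem of A. Dvoretzky on sections of convex bodies. *Funct. Anal. Appl.*
- Rudelson & Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*
- Sion (1958). On general minimax theorems. *Pacific J. Math.*

## A Proofs

Two observations are used throughout. First, if $Z$ is a function of a random vector $X$, any coupling of $\Xi$ with $Z$ extends to a coupling with $X$, by drawing $X$ conditionally on $Z$. Together with Cauchy–Schwarz, this gives

$$|\beta_{\mathcal G}(Z)-\beta_{\mathcal G}(Z')|\le\|Z-Z'\|.\tag{4}$$

Second, the matrix $M_v:=\int(gv)(gv)^\top dg$ commutes with $\mathcal G$ and has trace $|v|^2$. Its range is the span of the orbit of $v$.

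### A.1 Proof of Theorem 1: sharp bounds

Let $\mathcal K\subset L^2(\mathbb P_X;\mathbb R^m)$ consist of the functions $\mathbb E[\Xi\mid X]$, where $\Xi$ is centered, has an invariant law, and satisfies $\|\Xi\|\le1$. This set is bounded and symmetric. Mixing joint laws shows that it is convex.

**Closedness.** Suppose $b_n=\mathbb E[\Xi_n\mid X]\to b$ in $L^2$. The laws of $(X,\Xi_n)$ are tight, so a subsequence converges to the law of some $(X,\Xi)$. The limit $\Xi$ has an invariant law and $\|\Xi\|\le1$. Uniform integrability gives $\mathbb E[\phi(X)\Xi]=\mathbb E[\phi(X)b(X)]$ for every bounded continuous $\phi$. Hence $\mathbb E[\Xi\mid X]=b$, $\mathbb E\Xi=0$, and $b\in\mathcal K$.

**The identified set.** Define

$$\mathcal B:=\{e+s\,b^\top W:\ \mathbb Ee=0,\ \|e\|\le r,\ b\in\mathcal K\}\subset L^1(\mathbb P_X).$$

Conditioning (1) on $X$ shows that $h\in\mathcal H_{\rm law+pi}$ implies $h_{\rm erm}-h\in\mathcal B$.

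Conversely, let $h\in\mathcal H$ with $h_{\rm erm}-h=e+s\,b^\top W\in\mathcal B$. Choose an admissible $\Xi$ with $\mathbb E[\Xi\mid X]=sb$, and draw $Y$ from $\mathbb P_{Y\mid X}$. Set $\xi:=Y-h(X)-\Xi^\top W$. Then $\mathbb E[\xi\mid X]=e$, so this model reproduces $\mathbb P_{X,Y}$ and satisfies both assumptions.

The set $\mathcal B$ is the image of a closed bounded convex subset of a Hilbert space under a bounded linear map. It is therefore convex and weakly compact in $L^1$. It is symmetric, and its support function at $\alpha\in L^\infty$ is $r\,\mathrm{sd}(\alpha)+s\,\beta_{\mathcal G}(\alpha W)$. The first claim follows from Hahn–Banach.

**The endpoints.** The unbiased weights form a nonempty affine space parallel to the annihilator of $\mathcal H$. For $h\in L^1$, the infimum of $\mathbb E[\alpha h]$ over this space is thus $\ell(h)$ if $h\in\mathcal H$, and $-\infty$ otherwise. Hence

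$$\max I_{\mathcal G}=\max_{h\in h_{\rm erm}-\mathcal B}\ \inf_{\alpha\text{ unbiased}}\mathbb E[\alpha h].$$

For a separately continuous bilinear function on two convex sets, one of them compact, the maximum and infimum can be exchanged (Sion, 1958). This gives (2).

The statements about $\mathcal H_{\rm inv+pi}$ are the case of the trivial group with the same class $\mathcal H$. □

### A.2 Proof of Theorem 2: universality

**Part (i).** The first inequality holds because an isotropic law is $\mathcal G$-invariant and is unchanged by $O$.

For the second, (4) and homogeneity let us assume that $\|Z\|=1$ and that $Z$ takes finitely many values $z_i$, with probabilities $p_i>0$. Put

$$\beta=\beta_{\mathrm O(m)}(Z)\le1,\qquad \eta=\delta^{1/9},\qquad \lambda=\beta+\eta.$$

We may assume $\eta\le1/2$, since otherwise the claim is trivial for $C\ge2$.

*Step 1: a certificate for isotropy.* For a probability vector $q$, let $V(q)$ be the supremum of

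$$\mathbb E\langle\Xi,z_J\rangle-\tfrac\lambda2\|\Xi\|^2$$

over joint laws with $J\sim q$ and $\Xi$ isotropic and square integrable. The function $V$ is finite, and mixing shows that it is concave. Optimizing the scale of $\Xi$ gives $V(p)=\beta^2/(2\lambda)\le\beta/2$.

Since $p$ lies in the relative interior of the simplex, there is a vector $\nu$ with $V(q)\le\nu\cdot q$ for all $q$ and $\nu\cdot p=V(p)$. Define

$$\varphi_0(y)=\max_i\{\langle y,z_i\rangle-\nu_i\}.$$

Taking $\Xi=t\sigma$ and letting $J$ be a maximizing index yields

$$\mathbb E\varphi_0(t\sigma)\le\lambda t^2/2\qquad\text{for all }t\ge0.\tag{5}$$

*Step 2: smoothing.* Let $\varphi(y)=\min_{y'}\{\varphi_0(y')+|y-y'|^2/(2\eta)\}$ be the Moreau envelope. Since $\varphi\le\varphi_0$, it also satisfies (5). The inequality $\langle y-y',z_i\rangle\le|y-y'|^2/(2\eta)+\eta|z_i|^2/2$ gives

$$\langle y,z_i\rangle\le\varphi(y)+\nu_i+\eta|z_i|^2/2.\tag{6}$$

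As $\varphi_0$ is convex, $\nabla\varphi$ is $\eta^{-1}$-Lipschitz and equals $(y-y')/\eta$, where $y'$ is the minimizer.

Take $y=0$. By (5), $\varphi(0)\le0$. Averaging over $i$ with weights $p_i$ gives $\varphi_0(y')\ge-|y'|-\frac12$. Hence $|y'|^2/(2\eta)\le|y'|+\frac12$, so $|y'|\le3$. It follows that

$$|\nabla\varphi(y)|\le(3+|y|)/\eta\qquad\text{for all }y.$$

*Step 3: transferring the certificate to $\mathcal G$.* Divide $\mathbb R^m$ into shells $S_0=\{|v|\le1\}$ and $S_n=\{2^{n-1}<|v|\le2^n\}$ for $n\ge1$. On the ball of radius $2^n$, the function $\varphi$ is $(2^{n+2}/\eta)$-Lipschitz. Extend it from this ball by nearest-point projection, rescale, and apply Lemma 2 to the uniform matrix $O^\top$.

The resulting error is at most $C\eta^2\cdot4^n/\eta$. Together with (5), this shows that for each $n$, with probability at least $1-\delta$,

$$\int\varphi(O^\top gv)\,dg\le\tfrac\lambda2|v|^2+C\eta(1+|v|^2)\qquad\text{for all }v\in S_n.\tag{7}$$

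Call $S_n$ *good* if (7) holds and *bad* otherwise. At $v=0$ the inequality holds in either case.

Fix $O$ and any $\Xi$ with a $\mathcal G$-invariant law and $\|\Xi\|\le1$, coupled arbitrarily with $Z$. Let $\Xi'$ equal $\Xi$ when $\Xi$ lies in a good shell, and zero otherwise. The law of $\Xi'$ is invariant, so $\mathbb E\varphi(O^\top\Xi')=\mathbb E\int\varphi(O^\top g\Xi')\,dg$. By (6) and (7),

$$\mathbb E\langle\Xi',OZ\rangle\le\tfrac\lambda2+C\eta+\nu\cdot p+\tfrac\eta2\le\beta+C\eta.$$

*Step 4: bad shells.* Let $F_O$ be the set of $z$ for which some bad shell contains a point with norm in $[\eta|z|,\,|z|/\eta]$. If $Z\notin F_O$ and $\Xi\ne\Xi'$, then $|\Xi|<\eta|Z|$ or $|Z|<\eta|\Xi|$. In both cases $|\Xi||Z|\le\eta(|\Xi|^2+|Z|^2)$. Using Cauchy–Schwarz on the event $Z\in F_O$, we get

$$\mathbb E\langle\Xi-\Xi',OZ\rangle\le2\eta+\|Z\mathbf 1\{Z\in F_O\}\|.$$

The right side does not depend on $\Xi$. For each $z$, at most $2\log_2(1/\eta)+2$ shells meet the stated range of norms. A union bound and Jensen's inequality give

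$$\mathbb E_O\|Z\mathbf 1\{Z\in F_O\}\|\le\sqrt{\delta\,(2\log_2(1/\eta)+2)}\le C\eta.$$

Adding the bounds from Steps 3 and 4 proves (i).

**Part (ii).** The inclusion follows from the first inequality in (i) and Theorem 1.

For fixed $O$, functions of $(A,OW)$ are the same random variables as functions of $(A,W)$. Since $\mathcal H$ is rotation invariant, the set of unbiased weights does not depend on $O$. Each such weight has $\mathbb E\alpha=\ell(1)=0$, so $\|\alpha W\|\le\mathrm{sd}(\alpha)$.

By (2) and (4), the endpoint is an upper semicontinuous function of $O$, and hence measurable. For every unbiased $\alpha$, (2) and (i) give

$$\mathbb E_O\max I^O_{\mathcal G}(r,s)\le\mathbb E[\alpha Y]+(r+\varepsilon s)\,\mathrm{sd}(\alpha)+s\,\beta_{\mathrm O(m)}(\alpha W).$$

Taking the infimum over $\alpha$ proves (3).

Applying (3) to $\ell$ and $-\ell$ bounds the expected width by $|I_{\mathrm O(m)}(r+\varepsilon s,s)|$. By (2), the function $t\mapsto|I_{\mathrm O(m)}(t,s)|$ is concave and nonnegative on $[r_0,\infty)$. Its ratio to $t-r_0$ is therefore nonincreasing, which gives the width bound.

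**Part (iii).** Use the design of Lemma 3 below with $z=Oe_1$. Let $P$ project onto an isotypic component consisting of $\mu$ copies of an irreducible representation of dimension $d$.

Each $g$ acts on these copies through a single $d\times d$ matrix. The orbit of $Pz$ therefore spans a subspace $L$ of dimension at most $d^2$. Taking $\Lambda=P_L/\dim L$ in Lemma 3 gives

$$\chi_{\mathcal G}(z)\ge|Pz|/d\ge|Pz|^2/d.$$

The last quantity has mean $\mu/m$. Hence $\mathbb E_O\max I^O_{\mathcal G}(r,s)\ge r+s\sqrt{2/\pi}\,\mu/m$.

On the other hand, $\chi_{\mathrm O(m)}(z)=m^{-1/2}$, so $\max I_{\mathrm O(m)}(r+\varepsilon's,s)\le r+\varepsilon's+s\,m^{-1/2}$. Comparing the two bounds for $s>0$ proves (iii). □

### A.3 Proofs of Propositions 1 and 2: the gain and its loss under DA

**Proposition 1.** The second inclusion is immediate. For the first, Theorem 1 reduces the claim to $\beta_{\mathcal G}(Z)\ge\|Z\|/\sqrt{2\pi D}$ for centered $Z$.

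Let $P_Z$ project onto the span of the orbit of $Z$, and let $\gamma$ be an independent standard Gaussian vector. Put

$$\Xi_0=|Z|\,P_Z\gamma/\sqrt D,\qquad \Xi_\pm=\pm\operatorname{sign}(\langle\gamma,Z\rangle)\,\Xi_0.$$

The law of $\Xi_0$ is invariant and symmetric about zero, and $\|\Xi_0\|\le\|Z\|$. The equal mixture of the laws of $\Xi_+$ and $\Xi_-$ is the law of $\Xi_0$.

Toss a fair coin. On heads set $\Xi=\Xi_+$. On tails let $\Xi$ be a copy of $\Xi_-$ that is independent of $Z$. Then $\Xi$ has the law of $\Xi_0$. Since $\mathbb EZ=0$, tails contributes nothing to $\mathbb E\langle\Xi,Z\rangle$, and

$$\mathbb E\langle\Xi,Z\rangle=\frac{\mathbb E\big[|Z|\,|\langle\gamma,Z\rangle|\big]}{2\sqrt D}=\frac{\|Z\|^2}{\sqrt{2\pi D}}.$$

Dividing $\Xi$ by $\|Z\|$ proves the claim.

For the example, choose $v$ with $\operatorname{rank}M_v=D$ and set $z=D^{-1/2}(M_v^\dagger)^{1/2}v$. Then $DM_z$ is a projection of rank $D$, so $|z|=1$. Every invariant $\Lambda\succeq0$ of trace at most one has $z^\top\Lambda z=\operatorname{tr}(\Lambda M_z)\le1/D$. Now apply Lemma 3. □

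**Proposition 2.** Given a model for $\mathbb P_{X,Y}$ with $f\in\mathcal H$, draw $G$ independently of all its variables. Then

$$Y=f(GX)+\xi+(G\Xi)^\top GW.$$

We have $\mathbb E[G\Xi]=0$ and $\|G\Xi\|=\|\Xi\|$. Also, $\mathbb E[\xi\mid GX]=\mathbb E[\,\mathbb E[\xi\mid X]\mid GX]$ has norm at most $r$. If $\Xi$ has an invariant law, then so does $G\Xi$. This proves the two inclusions into the tilde sets, and the remaining one holds by definition.

If $G$ is Haar distributed, then $G\Xi$ has an invariant law for every $\Xi$. A second independent Haar augmentation does not change $\mathbb P_{GX,Y}$. Applying the construction to a model for the augmented data therefore gives $\widetilde{\mathcal H}_{\rm inv+pi}\subseteq\widetilde{\mathcal H}_{\rm law+pi}$. □

### A.4 Proof of Proposition 3: Gaussian bounds

The interval is symmetric about $\tau$, because $\mathcal B$ is symmetric and $h_{\rm erm}\in\mathcal H$.

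For the upper bound, condition (1) on $X$, multiply by $A$ and take expectations. Since $\operatorname{Cov}(AW)=\Sigma$, Lemma 1 gives

$$\tau-\theta=\mathbb E\big[A\,\mathbb E[\xi\mid X]\big]+\mathbb E\langle\Xi,AW\rangle\le r+s\,\kappa_{\mathcal G}(\Sigma).$$

For the lower bound, let $(N,W)$ be centered Gaussian, independent of $A$, with a block covariance attaining $\kappa=\kappa_{\mathcal G}(\Sigma)$. Write $\mathbb E[N\mid W]=TW$ and $Q=\langle TW,W\rangle$. Then $\mathbb EQ=\kappa$ and

$$\operatorname{Var}Q\le2\|\Sigma^{1/2}T\Sigma^{1/2}\|_F^2\le2\|\Sigma\|_{\rm op}\,\|TW\|^2\le2\|\Sigma\|_{\rm op}.$$

The slope $\Xi=sAN$ is centered, has an invariant law, and satisfies $\|\Xi\|\le s$. With $f(x)=\theta a$, it leaves the additive bias $\mathbb E[\xi\mid X]=A(\tau-\theta-sQ)$. This has mean zero and squared norm

$$(\tau-\theta-s\kappa)^2+s^2\operatorname{Var}Q.$$

The squared norm is at most $r^2$ when $\tau-\theta=s\kappa+\sqrt{r^2-2s^2\|\Sigma\|_{\rm op}}$. □

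### A.5 Supporting lemmas

**Proof of Lemma 1.** We may center $Z$. The mean of an invariant law is fixed by $\mathcal G$, so centering $\Xi$ preserves invariance. It also does not increase $\|Z-\Xi\|$. Optimizing first over $\Xi$ of norm $t$ and then over $t$ gives

$$\inf_\Xi\|Z-\Xi\|^2=\inf_{t\ge0}\big\{\|Z\|^2-2t\beta_{\mathcal G}(Z)+t^2\big\}=\|Z\|^2-\beta_{\mathcal G}(Z)^2.$$

The invariant laws form a $\mathcal W_2$-closed set, which gives the equality condition.

The covariance of any admissible pair $(\Xi,Z)$ is feasible for $\kappa_{\mathcal G}$. Conversely, each feasible matrix is the covariance of a centered Gaussian pair whose first component has an invariant law. This proves the covariance bound and its equality case.

For $\mathrm O(m)$, the matrix $\Lambda$ is a multiple of the identity and $\Lambda\preceq \mathrm{Id}/m$. In an eigenbasis of $\Sigma$, this gives $K_{ii}\le\sqrt{\Sigma_{ii}/m}$. Equality holds for $\Lambda=\mathrm{Id}/m$ and $K=\Sigma^{1/2}/\sqrt m$. □

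**Proof of Lemma 2.** We use the following concentration inequality (Meckes, 2019, Ch. 5). Let $R$ be uniform on either component of $\mathrm O(n)$, with $n\ge4$. If $F$ is $b$-Lipschitz in Frobenius norm, then

$$\mathbb P(|F(R)-\mathbb EF(R)|>t)\le2e^{-cnt^2/b^2}.\tag{8}$$

The same bound holds on the unit sphere of $\mathbb R^n$.

The supremum in the lemma is at most 2, so we may assume that $\delta$ is below a small absolute constant. Put $k=\lceil\delta^{-1/2}\rceil$. Since $\delta\ge1/m$, the dimension $m$ is large and $k\le m/2$. Define $\psi_t(x)=\mathbb E\varphi(x+t\sigma)$, which is 1-Lipschitz in each of $x$ and $t$.

*Step 1: splitting.* Call a pair $(u,y)$ with $|u|^2+|y|^2\le1$ a *split* if there is an invariant subspace $L$ such that

$$\dim L\le k,\qquad u\in L,\qquad y\in L^\perp,\qquad \|M_y\|_{\rm op}\le1/k.$$

Every $v$ in the unit ball equals $u+y$ for some split. Indeed, let $L$ be the sum of the eigenspaces of $M_v$ with eigenvalue above $1/k$. This subspace is invariant, and $\operatorname{tr}M_v\le1$ bounds its dimension. The vector $y=P_{L^\perp}v$ has $M_y=P_{L^\perp}M_vP_{L^\perp}$.

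*Step 2: the spread part.* For a split, define

$$\Delta(u,y)=\int\big[\varphi(Ogu+Ogy)-\psi_{|y|}(Ogu)\big]\,dg.$$

Fix the split. Let $R$ be independent of $O$, uniform on $\mathrm O(L^\perp)$, and equal to the identity on $L$. Since $OR$ has the law of $O$, we may replace $O$ by $OR$ and condition on $O$. Only the term $ORgy$ then depends on $R$. Changing $R$ to $R'$ changes $\Delta$ by at most

$$\int|(R-R')gy|\,dg\le\Big(\operatorname{tr}\big[(R-R')M_y(R-R')^\top\big]\Big)^{1/2}\le k^{-1/2}\|R-R'\|_F.$$

On either component of $\mathrm O(L^\perp)$, the vector $ORgy$ is uniform on the sphere of radius $|y|$ in $(OL)^\perp$. Let $P$ project onto $(OL)^\perp$. Then $P\sigma/|P\sigma|$ is uniform on its unit sphere, and

$$\mathbb E\Big|\sigma-\frac{P\sigma}{|P\sigma|}\Big|^2=2-2\,\mathbb E|P\sigma|\le2-2\,\mathbb E|P\sigma|^2\le\frac{2k}m.$$

So on either component, the conditional mean of $\Delta$ is at most $\sqrt{2k/m}$ in absolute value. By (8),

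$$\mathbb P\big(|\Delta(u,y)|>\sqrt{2k/m}+t\big)\le2e^{-cmkt^2}.$$

The splits lie in the unit ball of $\mathbb R^{2m}$, so they have a $\delta$-net consisting of at most $(3/\delta)^{2m}$ splits. The function $\Delta$ is 3-Lipschitz in $(u,y)$. Take $t=C\sqrt{\log(1/\delta)/k}$ and apply a union bound. With probability at least $1-\delta/2$, every split satisfies

$$|\Delta(u,y)|\le\sqrt{2k/m}+C\sqrt{\log(1/\delta)/k}+3\delta.\tag{9}$$

*Step 3: the low-dimensional part.* Let $\mathcal U$ be the set of vectors in the unit ball that lie in an invariant subspace of dimension at most $k$. Such a subspace contains at most $k$ distinct irreducible types, whose dimensions sum to at most $k$. It lies in the sum of the corresponding isotypic components, which has dimension at most $\mu k$.

There are at most $m$ isotypic components. Hence $\mathcal U$ is covered by at most $m^k$ subspaces of dimension at most $\mu k$. The set $\mathcal U\times[0,1]$ therefore has a $2\delta$-net whose size has logarithm at most

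$$k\log m+(\mu k+1)\log(3/\delta)\le Ckm\delta\log(1/\delta).$$

Apply concentration on the sphere to $\psi_t(Ou)$ at each net point $(u,t)$, and extend by Lipschitz continuity. With probability at least $1-\delta/2$,

$$\big|\psi_t(Ou)-\mathbb E\psi_t(|u|\sigma)\big|\le C\sqrt{k\delta\log(1/\delta)}\qquad\text{for all }u\in\mathcal U,\ t\in[0,1].\tag{10}$$

Since $\mathcal U$ is invariant, (10) may be averaged along the orbit of $u$.

*Step 4: recombining.* Let $v=u+y$ with $(u,y)$ a split, and let $\sigma'$ be an independent copy of $\sigma$. By (9) and (10), the orbit average $\int\varphi(Ogv)\,dg$ differs from $\mathbb E\varphi(|u|\sigma+|y|\sigma')$ by at most the sum of their right sides.

The vector $|u|\sigma+|y|\sigma'$ is isotropic and has squared norm $|v|^2+2|u||y|\langle\sigma,\sigma'\rangle$. Its norm therefore differs from $|v|$ by at most $|\langle\sigma,\sigma'\rangle|$, whose mean is at most $m^{-1/2}$. Thus

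$$\big|\mathbb E\varphi(|u|\sigma+|y|\sigma')-\mathbb E\varphi(|v|\sigma)\big|\le m^{-1/2}.$$

With $k=\lceil\delta^{-1/2}\rceil$ and $1/m\le\delta$, the errors total at most $C\delta^{1/4}\sqrt{\log(1/\delta)}\le C\delta^{2/9}$. □

**Lemma 3** (a two-point design). *Let $A$ and $B$ be independent uniform signs, $W=Bz$ with $|z|=1$, and $Y=0$. Take $\mathcal H=\{\theta_0+\theta a\}$ and the contrast $\theta$. Let $\chi_{\mathcal G}(z)^2$ be the maximum of $z^\top\Lambda z$ over invariant $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le1$. Then $I_{\rm inv}(r,s)=[-r-s,\,r+s]$. The interval $I_{\mathcal G}(r,s)$ is symmetric about zero, and*

$$r+\sqrt{2/\pi}\,s\,\chi_{\mathcal G}(z)\le\max I_{\mathcal G}(r,s)\le r+s\,\chi_{\mathcal G}(z).$$

*Proof.* Both intervals are symmetric because $\mathcal B=-\mathcal B$. The upper bounds follow from Theorem 1 with $\alpha=A$, since $\mathbb E|\langle\Xi,z\rangle|\le(z^\top\operatorname{Cov}(\Xi)z)^{1/2}$. For $I_{\rm inv}$, the slope $\Xi=-sAW$ attains the bound.

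For the remaining inequality, let $N\sim\mathcal N(0,\Lambda)$ with a maximizing $\Lambda$, independent of $A$. Set $B=\operatorname{sign}\langle N,z\rangle$ and $\Xi=-sAN$. This slope has an invariant law, and

$$\mathbb E[\Xi^\top W\mid X]=-\sqrt{2/\pi}\,s\,\chi_{\mathcal G}(z)\,A.$$

With $\theta_0=0$ and $\theta$ equal to the claimed lower bound, we get $\mathbb E[\xi\mid X]=-rA$, which meets the budget. □
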